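# Does Inverse RL Need Policy Learning to Scale? An Elementary Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazzati, Mutti and Metelli showed that the compatibility of a reward with expert demonstrations can be estimated, uniformly over rewards, at the minimax exploration rate in tabular MDPs and independently of the number of states in Linear MDPs. Their proof delegates exploration to three policy-learning algorithms and inherits three separate analyses. We give a short, self-contained proof of all their sample complexity bounds for this task. We keep their two-phase scheme, CATY-IRL, and replace its subroutines by rules that act greedily on an upper bound on the error of value iteration. Only standard concentration inequalities are imported. The resulting bounds have no omitted lower-order terms, and they save a factor of the horizon in the number of demonstrations and in the exploration of Linear MDPs.

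## 1 Introduction

In Inverse Reinforcement Learning (IRL), a learner observes an expert and asks which rewards explain its behavior [3]. Since many rewards do, Lazzati, Mutti and Metelli [1] proposed to score each reward $r$ by the suboptimality $J^*(r)-J^{\pi^E}(r)$ of the expert, and to classify rewards by thresholding this score. Their algorithm, CATY-IRL, estimates the first term by exploration and the second from demonstrations. Their main result [1, Theorem 5.1] gives the following sufficient sample sizes, up to logarithmic factors. Here $N=0$ for a constant number of rewards and $N=S$ otherwise.

| Structure | Demonstrations $\tau^E$ | Exploration episodes $\tau$ |
|---|---|---|
| Tabular | $\frac{H^3SA}{\epsilon^2}\log\frac1\delta$ | $\frac{H^3SA}{\epsilon^2}(N+\log\frac1\delta)$ |
| Tabular, linear rewards | $\frac{H^3d}{\epsilon^2}\log\frac1\delta$ | $\frac{H^3SA}{\epsilon^2}(N+\log\frac1\delta)$ |
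| Linear MDP | $\frac{H^3d}{\epsilon^2}\log\frac1\delta$ | $\frac{H^5d}{\epsilon^2}(d+\log\frac1\delta)$ |

The difficulty lies in the last column, which [1] obtains by citation.

(*i*) For many tabular rewards, it uses RF-Express [4]. That analysis needs Kullback–Leibler confidence sets, an empirical Bernstein inequality and a Bellman equation for variances.

(*ii*) For few tabular rewards, it uses BPI-UCBVI [4], which has its own analysis and attains the rate for small enough $\epsilon$.

(*iii*) For Linear MDPs, it uses RFLin [5], which partitions the feature space by reachability through repeated calls to a first-order regret minimizer. Its bound has a further term $d^{9/2}H^6\log^4(1/\delta)/\epsilon$, which [1] omits.

These algorithms are built to return policies, whereas classification needs only the optimal *value*. In this paper we estimate that value directly. The problem, the accuracy requirement, the two phases and the classification rule are those of [1]. The three subroutines are replaced, not reanalyzed.

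**Original Contributions.**

- We reduce value estimation, in all three settings, to two properties of a family of error bounds that we call *widths* (Section 3).
- We construct widths and obtain every bound in the table, for all $\epsilon\in(0,1)$. One argument covers both few and many tabular rewards. No empirical variances, stopping rules, reachability partitions or regret theorems are used (Section 4).
- We give a polynomial-time variant for Linear MDPs with $A$ actions, which costs a factor logarithmic in $A$ (Section 5).

Appendix A discusses related works and credits the ideas we borrow. Appendices B–D contain all proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\|x\|_\Lambda^2=x^\top\Lambda x$. The projection onto an interval $I$ is $\mathrm{clip}_I$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides factors polylogarithmic in its argument. We take $\delta\le1/2$; for larger $\delta$, read $1/2$ in its place.

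**Markov Decision Processes.** An MDP without reward is a tuple $(\mathcal S,\mathcal A,H,d_0,p)$, with unknown initial distribution $d_0$ and unknown transitions $p_h(\cdot|s,a)$. It is *tabular* if $S=|\mathcal S|$ and $A=|\mathcal A|$ are finite. We write $p_hf(s,a)$ for the mean of $f$ under $p_h(\cdot|s,a)$. For a reward with $r_h(s,a)\in[-1,1]$, the optimal values satisfy
$$Q_h^*=r_h+p_hV_{h+1}^*,\qquad V_h^*(s;r)=\max_aQ_h^*(s,a),\qquad J^*(r)=\mathbb E_{s\sim d_0}V_1^*(s;r).$$
All functions indexed by stage $H+1$ are zero. If $\mathcal A$ is infinite, we assume as usual that maxima over actions are attained measurably.

**Linear MDPs.** Let $\phi(s,a)\in\mathbb R^d$ be known features with $\|\phi\|_2\le1$. A reward is *linear* if $r_h=\phi^\top\theta_h$ with $\|\theta_h\|_2\le\sqrt d$. In a *Linear MDP* [6], rewards are linear and $p_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot)$, where $\mu_h$ is a vector of signed measures with $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$. Writing $\mu_hf=\int f\,d\mu_h$, we have $p_hf=\phi^\top\mu_hf$ and $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$.

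**Online IRL Classification.** The learner receives a set of rewards $\mathcal R$ and $\tau^E$ independent trajectories $(s_h,a_h)_{h\in[H]}$ of an expert $\pi^E$, whose expected return is $J^{\pi^E}(r)$. It then explores for $\tau$ episodes, visiting $(s_h^t,a_h^t)$ at stage $h$ of episode $t$. Following [1], it is *$(\epsilon,\delta)$-PAC* if its estimate $\widehat{\mathcal C}$ satisfies
$$\mathbb P\Big(\sup_{r\in\mathcal R}\big|J^*(r)-J^{\pi^E}(r)-\widehat{\mathcal C}(r)\big|\le\epsilon\Big)\ge1-\delta .$$

**Concentration.** Besides the inequalities of Hoeffding and McDiarmid, the main theorem uses two facts.

First, let $X_1,\dots,X_n$ be adapted variables with values in an interval of length at most $1/\eta$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\exp\sum_i\Big(\eta\,(X_i-\mathbb E_{i-1}X_i)-\eta^2\,\mathrm{Var}_{i-1}X_i\Big)\le1. \tag{1}$$
By Markov's inequality, with probability at least $1-e^{-L}$,
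$$\sum_i(X_i-\mathbb E_{i-1}X_i)\le\eta\sum_i\mathrm{Var}_{i-1}X_i+L/\eta. \tag{2}$$

Second, let $x_i\in\mathbb R^d$ be predictable, let $\zeta_i$ be conditionally $v$-sub-Gaussian martingale differences, and let $\Lambda_t=I+\sum_{i<t}x_ix_i^\top$. By [7, Theorem 1], with probability at least $1-e^{-L}$, for all $t$,
$$\Big\|\sum_{i<t}x_i\zeta_i\Big\|_{\Lambda_t^{-1}}^2\le v^2\,(\log\det\Lambda_t+2L). \tag{3}$$

## 3 Widths

In this section, we define the estimator and isolate what exploration has to achieve.

### 3.1 The Estimator

As in CATY-IRL, we set $\widehat{\mathcal C}=\widehat J^*-\widehat J^E$, where $\widehat J^E(r)$ is the average return of the demonstrations under $r$.

**Lemma 3.1 (Expert's Return).** *If the rewards in $\mathcal R$ are linear, then with probability at least $1-\delta$,*
$$\sup_{r\in\mathcal R}\big|\widehat J^E(r)-J^{\pi^E}(r)\big|\le H\,\frac{\sqrt d+\sqrt{2\log(1/\delta)}}{\sqrt{\tau^E}} .$$
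*The same holds for arbitrary tabular rewards with $d=SA$.*

Let $\widehat p_h^{\,t}$ be an estimate of the operator $p_h$, built before episode $t$ and specified in Section 4. We run value iteration and average over episodes:
$$\widehat V_h^t(s;r)=\mathrm{clip}_{[-H,H]}\max_a\big[r_h+\widehat p_h^{\,t}\widehat V_{h+1}^t\big](s,a),\qquad \widehat J^*(r)=\frac1\tau\sum_{t=1}^\tau\widehat V_1^t(s_1^t;r).$$
This is computed in the classification phase, from the stored episodes.

### 3.2 Validity and Surplus

Throughout, $\rho=1+1/H$.

**Definition 3.2 (Widths).** *Widths are functions $W_h^t:\mathcal S\to[0,6H]$ determined by the episodes before $t$ and by $s_1^t$. They are* valid *if*
$$\big|\widehat V_1^t(s_1^t;r)-V_1^*(s_1^t;r)\big|\le W_1^t(s_1^t)+\epsilon\qquad\text{for all }t\in[\tau],\ r\in\mathcal R.$$
*Their* surplus *is*
$$B=\sum_{t=1}^\tau\sum_{h=1}^H\Big[W_h^t(s_h^t)-\rho\,p_hW_{h+1}^t(s_h^t,a_h^t)\Big]_+ .$$

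Validity says that the widths dominate the error. A small surplus forces them to be small on average.

**Lemma 3.3 (From Widths to Values).** *Let $\mathcal F$ be a fixed finite set of functions $\mathcal S\to[-H,H]$ that approximates every $V_1^*(\cdot;r)$, $r\in\mathcal R$, within $\epsilon$ in sup norm. Let $\tau\ge H^3\log(2H|\mathcal F|/\delta)/\epsilon^2$. With probability at least $1-2\delta$, validity of the widths implies*
$$\sup_{r\in\mathcal R}\big|\widehat J^*(r)-J^*(r)\big|\lesssim\epsilon+B/\tau .$$

## 4 CATY-IRL with Widths

In this section, we specify the exploration phase and state the main theorem.

### 4.1 Tabular MDPs

**Estimates.** For each triple $(s,a,h)$, split its successive next-state samples into disjoint *batches* of sizes $1,2,4,\dots,2^{\lfloor\log_2\tau\rfloor}$. There are $K=SAH(1+\lfloor\log_2\tau\rfloor)$ batches in all. In episode $t$, each triple *uses* its last batch completed before $t$. Let $m_h^t(s,a)$ be the size of that batch and $\widehat p_h^{\,t}(\cdot|s,a)$ its empirical distribution. Both are zero if no batch is complete.

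**Parameters.** Set $\lambda=\epsilon/(6H^2)$. Let $\mathcal F$ be either the set $\{V_h^*(\cdot;r):h\in[H+1],r\in\mathcal R\}$ or the grid $(\lambda H\mathbb Z\cap[-H,H])^{\mathcal S}$, chosen so that
$$|\mathcal F|\le F:=\min\big\{(H+1)|\mathcal R|,\ (1+2/\lambda)^S\big\}.$$
In both cases $\mathcal F$ approximates every $V_h^*(\cdot;r)$ within $\lambda H$. The algorithm needs only the number $F$. Put $L=\log(2K\tau F/\delta)$, and let $\tau$ be the least positive integer with
$$\tau\ge H^2KL/\epsilon^2. \tag{4}$$

**Exploration phase.** With the convention $1/0=\infty$, define
$$W_h^t(s)=\min\Big\{6H,\ \max_a\Big[\frac{4L}{\lambda\,m_h^t(s,a)}+\widehat p_h^{\,t}W_{h+1}^t(s,a)\Big]\Big\}. \tag{5}$$
In episode $t$, play actions that attain the inner maximum.

**Lemma 4.1 (Tabular Validity).** *With probability at least $1-\delta$, the widths (5) are valid.*

**Lemma 4.2 (Tabular Surplus).** *With probability at least $1-\delta$, their surplus is at most $90\,\epsilon\tau$.*

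The idea behind Lemma 4.1 is to compare $\widehat V$ with $V^*\pm\lambda(V^*)^2$. The Jensen gap of the quadratic cancels the variance term of (2), so no variance has to be estimated or summed. Lemma 4.2 holds because the adaptivity of exploration enters (5) only through the $K$ batch completion times.

### 4.2 Linear MDPs

**Estimates.** With $\phi_h^t=\phi(s_h^t,a_h^t)$, we use ridge regression:
$$\Lambda_h^t=I+\sum_{i<t}\phi_h^i(\phi_h^i)^\top,\qquad \widehat\mu_h^tf=(\Lambda_h^t)^{-1}\sum_{i<t}\phi_h^i\,f(s_{h+1}^i),\qquad \widehat p_h^{\,t}f=\phi^\top\widehat\mu_h^tf .$$

**Parameters.** Here we put $L=2d\log(1+28H\tau^2)+\log(2H/\delta)$ and $\beta=9H\sqrt L$. Let $\tau$ be the least positive integer with
$$\tau\ge H^2\beta^2d\log(1+\tau)/\epsilon^2. \tag{6}$$

**Exploration phase.** For $w,\xi\in\mathbb R^d$, let
$$f_{w,\xi}(s)=\mathrm{clip}_{[0,6H]}\max_a\big[\phi(s,a)^\top w+|\phi(s,a)^\top\xi|\big]. \tag{7}$$
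Call a sequence $(w_h,\xi_h)_{h\in[H]}$ *plausible* in episode $t$ if, with $W_h=f_{w_h,\xi_h}$,
$$\|w_h-\widehat\mu_h^tW_{h+1}\|_{\Lambda_h^t}\le\beta\qquad\text{and}\qquad\|\xi_h\|_{\Lambda_h^t}\le\beta\qquad\text{for all }h\in[H].$$
Plausible sequences form a compact set that contains zero. After observing $s_1^t$, choose one that maximizes $W_1(s_1^t)$, and call its functions $W_h^t$. Play actions that attain the maximum in (7).

**Lemma 4.3 (Linear Widths).** *With probability at least $1-\delta$, these widths are valid and their surplus is at most $5\epsilon\tau$.*

Each width has $2d$ parameters. The usual elliptical bonus has order $d^2$ parameters, and covering it would cost an extra factor $d$.

### 4.3 Sample Efficiency

**Theorem 4.4 (Sample Complexity).** *Let $\epsilon,\delta\in(0,1)$ and $N=\min\{S,\log|\mathcal R|\}$. With the estimator and exploration rules above, run at accuracy $c\epsilon$ and failure probability $\delta/5$ for an absolute constant $c>0$, CATY-IRL is $(\epsilon,\delta)$-PAC with*
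$$\begin{array}{lll}
\text{Tabular MDPs:}&\tau^E=\mathcal O\big(\frac{H^2}{\epsilon^2}(SA+\log\frac1\delta)\big),&\tau=\widetilde{\mathcal O}\big(\frac{H^3SA}{\epsilon^2}(N+\log\frac1\delta)\big),\\[6pt]
\text{Tabular MDPs, linear rewards:}&\tau^E=\mathcal O\big(\frac{H^2}{\epsilon^2}(d+\log\frac1\delta)\big),&\tau=\widetilde{\mathcal O}\big(\frac{H^3SA}{\epsilon^2}(N+\log\frac1\delta)\big),\\[6pt]
\text{Linear MDPs:}&\tau^E=\mathcal O\big(\frac{H^2}{\epsilon^2}(d+\log\frac1\delta)\big),&\tau=\widetilde{\mathcal O}\big(\frac{H^4d}{\epsilon^2}(d+\log\frac1\delta)\big).
\end{array}$$

Each entry implies the corresponding bound of [1, Theorem 5.1]. Indeed, $N\le S$ always, and $N=\mathcal O(1)$ is absorbed when $|\mathcal R|=\Theta(1)$. The first column and the last exploration bound are smaller than in [1] by at least a factor $H$. The last row does not depend on the number of states or actions, even logarithmically.

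## 5 Computational Efficiency

The classification phase and the tabular rule (5) are dynamic programs. The maximization over plausible sequences is not, and we do not know how to solve it efficiently. This does not affect Theorem 4.4, which concerns samples only. However, the algorithm of [1] runs in polynomial time when $A$ is finite, and we can retain this property by *averaging* over $\xi$.

Let $\kappa=\sqrt{2\log(4A\tau)}$, and multiply the right side of (6) by $\kappa^2$. Before exploring, draw $z_1,\dots,z_M$ independently and uniformly from the sphere of radius $\sqrt d$. Take $M=\lceil C(A\tau)^2(d+\log\frac1\delta)\rceil$ for a large absolute constant $C$. In episode $t$, compute backwards in $h$
$$w_h=\widehat\mu_h^tW_{h+1}^t,\qquad \xi_{h,j}=12\beta\,(\Lambda_h^t)^{-1/2}z_j,\qquad W_h^t=\frac1M\sum_{j=1}^Mf_{w_h,\xi_{h,j}}. \tag{8}$$
Play actions that maximize $\phi^\top w_h+12\kappa\beta\|\phi\|_{(\Lambda_h^t)^{-1}}$.

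**Proposition 5.1.** *With this rule, the last row of Theorem 4.4 holds with $\tau=\widetilde{\mathcal O}\big(\frac{H^4d\log(2A)}{\epsilon^2}(d+\log\frac1\delta)\big)$. The running time is polynomial in $d$, $H$, $A$, $1/\epsilon$ and $\log(1/\delta)$.*

## 6 Conclusions

We have derived the sample complexity of IRL classification without any theorem on policy learning. In each setting, validity follows from one backward induction, and the surplus is bounded by one counting or potential argument.

**Limitations.** Our guarantees concern CATY-IRL with the subroutines given here, and say nothing new about RF-Express, BPI-UCBVI or RFLin. We estimate optimal values and make no claim about near-optimal policies. The polynomial-time rule pays a factor $\log A$ that RFLin does not. We do not revisit the lower bounds of [1].

**Future Directions.** It would be interesting to remove the factor $\log A$ from Proposition 5.1, and to see whether the quadratic comparison can lower $H^4$ to $H^3$ in Linear MDPs.

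## A Related Works

**Reward compatibility.** The problem, the CATY-IRL scheme and the bounds we reprove are due to [1]. The follow-up [2] treats suboptimal experts and offline data, and reports the same online exploration rates for unrestricted reward sets.

**Exploration driven by error bounds.** Acting greedily on a reward-independent error bound goes back to [12, 13], with related constructions in [14, 15]. Recursions that lose a factor $1+1/H$ per stage, as in Lemma 3.3, are standard [16].

**Tabular MDPs.** Our tabular argument combines three earlier ideas.

- The recursion (5) is a batched variant of RF-Express [4], which introduced bonuses inversely proportional to the count for this problem.
- The induction in Lemma 4.1 is a two-sided, reward-free form of the quasi-optimism argument of Lee and Oh [9]. They also pair such bonuses with a quadratic correction in $V^*$.
- The doubling batches and the union bound over completion times in Lemma 4.2 are the *profile* technique of Zhang, Chen, Lee and Du [8]. We need it for only one nonnegative recursion, where it reduces to a single exponential moment.

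For finitely many rewards, [17, 18] attain the leading term $H^3SA/\epsilon^2$ with additional terms in $1/\epsilon$. Such terms are absent in [8] for one reward. They are also absent in [19] for several known rewards, where the analysis of [8] is combined with replayed episodes and multiplicative weights. All these works return policies, which we do not.

**Linear MDPs.** The uniform regression bound (13) follows the covering method of [6]. Optimizing perturbations jointly over all stages is the idea of ELEANOR [10], and global optimism is used for reward-free exploration in [21]. We apply it to the error of value iteration. The rate $H^4d^2/\epsilon^2$ is not new: Hu, Chen and Huang [20] report it for an efficient algorithm with a variance-aware exploration mechanism. Bonuses that average maxima of random linear functions appear in Golowich and Moitra [11], where they preserve Bellman linearity. In (8), averaging keeps the widths in the convex hull of a class with $2d$ parameters.

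## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

A tabular reward is linear in one-hot features, with $\|\theta_h\|_2\le\sqrt{SA}$. It therefore suffices to treat linear rewards.

Let $\Gamma$ be the supremum in the statement. Let $\psi_h$ and $\widehat\psi_h$ be the true and empirical means of $\phi(s_h,a_h)$ under the expert. Then
$$\Gamma\le\sqrt d\sum_h\|\widehat\psi_h-\psi_h\|_2\qquad\text{and}\qquad\mathbb E\|\widehat\psi_h-\psi_h\|_2^2\le1/\tau^E,$$
so $\mathbb E\Gamma\le H\sqrt{d/\tau^E}$. Returns lie in $[-H,H]$, so changing one trajectory changes $\Gamma$ by at most $2H/\tau^E$. McDiarmid's inequality gives the claim. ∎

### B.2 Proof of Lemma 3.3

Put $\ell=\log(H/\delta)$ and
$$x_h=\sum_tW_h^t(s_h^t),\qquad y_h=\sum_tp_hW_{h+1}^t(s_h^t,a_h^t).$$
Let $B_h\ge0$ be the contribution of stage $h$ to $B$, so that $x_h\le B_h+\rho y_h$.

A variable in $[0,6H]$ has variance at most $6H$ times its mean. Apply (2) to the variables $-W_{h+1}^t(s_{h+1}^t)$, $t\in[\tau]$, with $\eta=1/(6H(H+1))$. With probability at least $1-\delta$, for all $h$,
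$$y_h-x_{h+1}\le\frac{y_h}{H+1}+12H^2\ell,\qquad\text{that is,}\qquad y_h\le\rho\,(x_{h+1}+12H^2\ell).$$
Hence $x_h\le B_h+\rho^2(x_{h+1}+12H^2\ell)$. Since $x_{H+1}=0$ and $\rho^{2H}\le e^2$,
$$x_1\le e^2(B+12H^3\ell)\lesssim B+\epsilon\tau .$$

The states $s_1^t$ are independent draws from $d_0$. By Hoeffding's inequality and a union bound over $\mathcal F$, with probability at least $1-\delta$, for all $r\in\mathcal R$,
$$\Big|\frac1\tau\sum_tV_1^*(s_1^t;r)-J^*(r)\Big|\le2\epsilon+H\sqrt{\frac{2\log(2|\mathcal F|/\delta)}{\tau}}\le4\epsilon .$$
If the widths are valid, then $|\widehat J^*(r)-J^*(r)|\le x_1/\tau+5\epsilon$ for all $r\in\mathcal R$. ∎

## C Proofs for Section 4

In the two tabular proofs, we draw all $K$ batches independently in advance, and let the $i$-th visit to a triple reveal its $i$-th sample. This does not change the law of the interaction. Batch $j$ has stage $h_j$, size $m_j$, sampling distribution $q_j$ and empirical distribution $\widehat q_j$.

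### C.1 Proof of Lemma 4.1

Let $g_\pm(x)=x\pm\lambda x^2$. On $[-H,H]$, both functions are increasing and $2$-Lipschitz, with range of length $2H$.

**One batch.** For any distribution $q$ and any $f:\mathcal S\to[-H,H]$,
$$q\,g_\pm(f)=g_\pm(qf)\pm\lambda\,\mathrm{Var}_qf,\qquad \mathrm{Var}_q\,g_\pm(f)\le4\,\mathrm{Var}_qf .$$
Apply (2) with $\eta=\lambda/4$ to the values of $g_-(f)$, and then of $-g_+(f)$, on batch $j$. The variance terms cancel, leaving
$$\widehat q_j\,g_-(f)\le g_-(q_jf)+\frac{4L}{\lambda m_j},\qquad \widehat q_j\,g_+(f)\ge g_+(q_jf)-\frac{4L}{\lambda m_j}. \tag{9}$$
These inequalities hold for all $j$ and all $f\in\mathcal F$, except with probability $2KFe^{-L}\le\delta$. By the Lipschitz property, they then hold for every $f=V_h^*(\cdot;r)$, up to an extra error $4\lambda H$.

**Induction.** Fix $t$ and $r$, and drop them from the notation. The clipping in $\widehat V_h$ is inactive in the tabular case. With $c_h=6\lambda H(H+1-h)$, we claim that
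$$g_+(V_h^*)-W_h-c_h\ \le\ \widehat V_h\ \le\ g_-(V_h^*)+W_h+c_h . \tag{10}$$
This is trivial at stage $H+1$. Assume it at stage $h+1$, and fix a state $s$.

If $W_h(s)=6H$, the claim holds because $|\widehat V_h|\le H$ and $|g_\pm(V_h^*)|\le2H$. Otherwise every action $a$ has a batch in use, and at $(s,a)$ we have
$$\begin{aligned}
r_h+\widehat p_h\widehat V_{h+1}
&\overset{(a)}{\le}r_h+\widehat p_h\,g_-(V_{h+1}^*)+\widehat p_hW_{h+1}+c_{h+1}\\
&\overset{(b)}{\le}r_h+g_-(p_hV_{h+1}^*)+W_h(s)+4\lambda H+c_{h+1}\\
&\overset{(c)}{\le}g_-(Q_h^*)+W_h(s)+c_h .
\end{aligned}$$
Step (a) is the induction hypothesis, and step (b) uses (9) and (5). Step (c) uses $|u+g_\pm(x)-g_\pm(u+x)|\le2\lambda H$ for $|u|\le1$ and $|x|\le H-1$. The same three steps give
$$r_h+\widehat p_h\widehat V_{h+1}\ge g_+(Q_h^*)-W_h(s)-c_h.$$
Since $g_\pm$ are increasing, maximizing over $a$ proves (10).

Finally, $g_-(x)\le x\le g_+(x)$ and $c_1=\epsilon$, so (10) gives $|\widehat V_1-V_1^*|\le W_1+\epsilon$. ∎

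### C.2 Proof of Lemma 4.2

**A fixed schedule.** A *schedule* is any vector $\sigma\in([\tau]\cup\{\infty\})^K$. Define $W_h^{t,\sigma}$ by (5), letting each triple use its largest batch $j$ with $\sigma_j<t$. If $\sigma$ lists the episodes in which the batches are actually completed, then $W_h^{t,\sigma}=W_h^t$.

For a fixed $\sigma$, the function $W_{h+1}^{t,\sigma}$ depends only on batches of stages greater than $h$. With $\eta=1/(6H^2)$, let
$$Z_j^\sigma=\max_{t\in[\tau]}\Big[\eta\,m_j\,(\widehat q_j-\rho\,q_j)\,W_{h_j+1}^{t,\sigma}\Big]_+ .$$
Any fixed $W:\mathcal S\to[0,6H]$ satisfies $\eta\,\mathrm{Var}_{q_j}W\le q_jW/H$. Hence (1) gives $\mathbb E\exp\big(\eta m_j(\widehat q_j-\rho q_j)W\big)\le1$.

Now condition on all batches of stages greater than $h$. The variables $e^{Z_j^\sigma}$ with $h_j=h$ are then independent. Bounding the maximum by a sum shows that each has conditional mean at most $\tau+1$. Integrating out stage $1$, then stage $2$, and so on, we obtain
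$$\mathbb E\exp\sum_jZ_j^\sigma\le(\tau+1)^K .$$

**All schedules.** There are $(\tau+1)^K$ schedules. By Markov's inequality and a union bound, with probability at least $1-\delta$, every schedule satisfies
$$\sum_jZ_j^\sigma\le2K\log(\tau+1)+\log(1/\delta)\le3KL. \tag{11}$$

**Summing the surplus.** Let $\sigma$ be the actual schedule. The first visit to each triple contributes at most $6H$ to $B$. At any later visit, some batch $j$ is in use. Since the action is greedy in (5),
$$W_h^t(s_h^t)-\rho\,q_jW_{h+1}^t\le\frac{4L}{\lambda m_j}+(\widehat q_j-\rho\,q_j)W_{h+1}^t\le\frac{4L/\lambda+6H^2Z_j^\sigma}{m_j}.$$
Batch $j$ is used for at most $2m_j$ visits, after which the next batch is complete. By (11) and (4),
$$B\le6H^2SA+\frac{8KL}{\lambda}+36H^2KL\le\frac{90H^2KL}{\epsilon}\le90\,\epsilon\tau. \qquad∎$$

### C.3 Proof of Lemma 4.3

The choice of parameters gives $L\ge6d$, $L\ge2d\log(1+\tau)$ and $\tau\ge12\beta d$. Write $b_h^t(s,a)=\beta\|\phi(s,a)\|_{(\Lambda_h^t)^{-1}}$.

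We first recall the elliptical potential bound. Since $x\le2\log(1+x)$ on $[0,1]$, the matrix determinant lemma gives
$$\sum_t\|\phi_h^t\|^2_{(\Lambda_h^t)^{-1}}\le2\log\det\Lambda_h^{\tau+1}\le2d\log(1+\tau).$$
By the Cauchy–Schwarz inequality,
$$\sum_{t,h}b_h^t(s_h^t,a_h^t)\le H\beta\sqrt{2d\tau\log(1+\tau)}. \tag{12}$$

**Regression.** Let $\mathcal V$ consist of the functions $\mathrm{clip}_{[-H,H]}\max_a\phi(\cdot,a)^\top w$, and let $\mathcal W$ consist of the functions $f_{w,\xi}$. In both classes, the parameters have Euclidean norm at most $7H\tau$.

We have $\|\widehat\mu_h^tf\|_2\le\tau\|f\|_\infty$, $\|\mu_hf\|_2\le\sqrt d\,\|f\|_\infty$ and $\Lambda_h^t\succeq I$. Hence $\mathcal V$ contains all $\widehat V_h^t(\cdot;r)$ and $V_h^*(\cdot;r)$, and $\mathcal W$ contains the functions of all plausible sequences. Covering the parameter balls at scale $1/(2\tau)$ gives each class a sup-norm $1/\tau$-net of size at most $(1+28H\tau^2)^{2d}$.

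For any bounded $f$, with $\zeta_i=f(s_{h+1}^i)-p_hf(s_h^i,a_h^i)$,
$$(\widehat\mu_h^t-\mu_h)f=(\Lambda_h^t)^{-1}\Big(\sum_{i<t}\phi_h^i\zeta_i-\mu_hf\Big).$$
Apply (3) with $v=3H$ to each stage and each element of the two nets. The total failure probability is at most $\delta$. Replacing $f$ by its nearest net element changes the sum by at most $2$ in norm. Therefore, for all $t$, $h$ and $f\in\mathcal V\cup\mathcal W$,
$$\|(\widehat\mu_h^t-\mu_h)f\|_{\Lambda_h^t}\le3H\sqrt{5L/2}+2+6H\sqrt d\le\beta. \tag{13}$$
The rest of the proof is deterministic on this event.

**Validity.** Fix $t$ and $r$. Let $D_h=|\widehat V_h^t-V_h^*|$ and $e_h=(\widehat\mu_h^t-\mu_h)\widehat V_{h+1}^t$. Then
$$r_h+\widehat p_h^{\,t}\widehat V_{h+1}^t-Q_h^*=\phi^\top e_h+p_h(\widehat V_{h+1}^t-V_{h+1}^*).$$
Clipping and maximization are $1$-Lipschitz, so
$$D_h(s)\le\min\Big\{2H,\ \max_a\big[\,|\phi^\top e_h|+p_hD_{h+1}\big](s,a)\Big\}. \tag{14}$$

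Define backwards $\xi_h=e_h$, $w_h=\mu_hW_{h+1}$ and $W_h=f_{w_h,\xi_h}$. By (13), $\|e_h\|_{\Lambda_h^t}\le\beta$. Also $\|w_h\|_2\le6H\sqrt d$, so $W_h\in\mathcal W$. A second use of (13) shows that this sequence is plausible.

Since $\phi^\top w_h=p_hW_{h+1}$, comparing (14) with (7) gives $D_h\le W_h$ by backward induction. The algorithm maximizes over plausible sequences, so
$$D_1(s_1^t)\le W_1(s_1^t)\le W_1^t(s_1^t).$$

**Surplus.** For the sequence chosen in episode $t$, plausibility and (13) give
$$\phi^\top w_h\le p_hW_{h+1}^t+2b_h^t\qquad\text{and}\qquad|\phi^\top\xi_h|\le b_h^t.$$
The action is greedy and both upper bounds are nonnegative. Hence
$$W_h^t(s_h^t)\le\big[p_hW_{h+1}^t+3b_h^t\big](s_h^t,a_h^t).$$
By (12) and (6), $B\le3\sqrt2\,\epsilon\tau\le5\epsilon\tau$. ∎

### C.4 Proof of Theorem 4.4

In the tabular case, apply Lemma 3.3 with the set $\mathcal F$ of Section 4.1. In the linear case, apply it with the $1/\tau$-net of $\mathcal V$ from Appendix C.3. In both cases the approximation error is at most $\epsilon$ and $\log(2H|\mathcal F|/\delta)\le L$. The requirement on $\tau$ thus follows from (4) or (6).

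Lemmas 4.1–4.3 give validity and $B\lesssim\epsilon\tau$, so $\sup_r|\widehat J^*(r)-J^*(r)|\lesssim\epsilon$. With the stated $\tau^E$, Lemma 3.1 gives $\sup_r|\widehat J^E(r)-J^{\pi^E}(r)|\lesssim\epsilon$. The total failure probability is at most $5\delta$. The triangle inequality and the rescaling $(\epsilon,\delta)\to(c\epsilon,\delta/5)$ yield the PAC guarantee.

It remains to read off $\tau$. The right sides of (4) and (6) depend on $\tau$ only through $\mathcal O(\log^2(1+\tau))$ factors. Their least solutions are therefore
$$\widetilde{\mathcal O}\Big(\frac{H^3SA}{\epsilon^2}\Big(\log F+\log\frac1\delta\Big)\Big)\qquad\text{and}\qquad\widetilde{\mathcal O}\Big(\frac{H^4d}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big).$$
Finally, $\log F\lesssim(N+1)\log(2H/\epsilon)$. ∎

## D Proof of Proposition 5.1

**Random directions.** For a unit vector $u$ and a uniform point $z$ on the sphere of radius $\sqrt d$, the standard bounds on spherical bands and caps give
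$$\mathbb P\big(|u^\top z|<\tfrac14\big)\le\tfrac14,\qquad \mathbb P\big(|u^\top z|>\kappa\big)\le2e^{-\kappa^2/2}=\frac1{2A\tau}.$$
Slabs in $\mathbb R^d$ have VC dimension $\mathcal O(d)$. By the VC uniform convergence theorem, with probability at least $1-\delta$, the empirical frequency of every slab is within $\mathcal O\big(\sqrt{(d+\log(1/\delta))/M}\big)\le1/(2A\tau)$ of its probability.

Fix $z_1,\dots,z_M$ with this property. Take $u$ proportional to $(\Lambda_h^t)^{-1/2}\phi(s,a)$, and write $b=b_h^t(s,a)$, so that $|\phi^\top\xi_{h,j}|=12b\,|u^\top z_j|$. For all $t,h,s,a$:

(*i*) $|\phi^\top\xi_{h,j}|\ge3b$ for at least two thirds of the indices $j$;

(*ii*) $|\phi^\top\xi_{h,j}|>12\kappa b$ for at most a fraction $1/(A\tau)$ of them.

The widths (8) are averages of functions in $\mathcal W$, and (13) extends to averages by the triangle inequality. On the event (13), we thus have
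$$\big|\phi^\top w_h-p_hW_{h+1}^t\big|\le b. \tag{15}$$

**Validity.** Fix $(s,a)$. Put $y=p_hW_{h+1}^t(s,a)$, $\bar y=\min\{y,2H\}$ and $\bar b=\min\{b,2H\}$. By (15), every index $j$ satisfies
$$f_{w_h,\xi_{h,j}}(s)\ge\mathrm{clip}_{[0,6H]}(y-b)\ge\bar y-\bar b.$$
The indices in (*i*) satisfy the stronger bound
$$f_{w_h,\xi_{h,j}}(s)\ge\min\{6H,\,y+2b\}\ge\bar y+2\bar b.$$
Averaging gives $W_h^t(s)\ge\bar y+\bar b\ge\min\{2H,y+b\}$, for every action $a$. Since $|\phi^\top e_h|\le b$, inequality (14) yields $D_h\le W_h^t$ by backward induction.

**Surplus.** Apply (*ii*) to the $A$ actions at $s_h^t$. Outside a fraction $1/\tau$ of the indices, $|\phi^\top\xi_{h,j}|\le12\kappa b$ holds for all actions at once. The choice of $a_h^t$ and (15) give
$$W_h^t(s_h^t)\le\big[p_hW_{h+1}^t+13\kappa\,b_h^t\big](s_h^t,a_h^t)+6H/\tau .$$
By (12) and the enlarged value of $\tau$,
$$B\le13\kappa H\beta\sqrt{2d\tau\log(1+\tau)}+6H^2\lesssim\epsilon\tau.$$
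The sample bound now follows as in Appendix C.4.

**Running time.** Each regression evaluates the next-stage function at no more than $\tau$ observed states, and each evaluation costs $\mathcal O(MAd)$ operations. Exploration uses $\tau H$ regressions, and so does the classification of each reward. All other operations involve $d\times d$ matrices. ∎
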